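# Restoring Metric Regularity Under Approximation of Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric regularity survives perturbations with a small Lipschitz constant, but a consistent discretization can destroy it on every mesh. We show that for Lipschitz equations it can be restored by a correction of the order of the consistency error, with mesh-independent constants. A Lipschitz function between Banach spaces that lifts paths approximately at a single scale $h$ lies within $60h$ of a metrically regular Lipschitz function with one auxiliary vector unknown. The auxiliary unknown is not needed for self-maps of $\ell_2$ or $L^\infty$, nor for $m$ equations in at least $m+2$ unknowns. In the last case the constants may depend on $m$; for Euclidean or maximum norms they do not, provided that the unknowns outnumber the equations by a fixed proportion. We deduce a Lyusternik–Graves theorem in which both spaces are replaced by subspaces. We also obtain that the coarse quotient self-maps of $\ell_2$ are at finite uniform distance from Lipschitz quotients, and that its uniform quotient self-maps are uniform limits of Lipschitz quotients.

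**Key Words.** Metric regularity, Lyusternik–Graves theorem, discrete approximation, mesh independence, Lipschitz quotient.

**AMS Subject Classification.** 49J53, 47J07, 46B80, 65J15, 49M25.

## 1 Introduction

A surjective bounded linear operator between Banach spaces remains surjective when an operator of small norm is added to it. The theorems of Lyusternik and Graves carry this fact over to nonlinear problems, with surjectivity replaced by metric regularity and the operator norm by the Lipschitz constant. Numerical approximations of a nonsmooth problem are rarely small in this sense. Their error is typically small only in the uniform norm, and they change the spaces as well as the function. This paper shows what remains of the Lyusternik–Graves theorem in that situation.

Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces and $B$ is the closed unit ball of $Y$. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $d(x,C)$ for the distance from $x$ to a set $C$. Unless stated otherwise, products carry the sum of the distances.

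**Definition 1.** A function $f$ from a metric space to $Y$ is *metrically regular* at $\bar x$ for $\bar y=f(\bar x)$, with constant $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$, if
$$d(x,f^{-1}(y))\le\kappa\|y-f(x)\|\quad\text{for all }(x,y)\in U\times V.$$
A function $q:M\to M'$ between metric spaces is a *Lipschitz quotient* with constant $a\ge1$ if it is $a$-Lipschitz and, for all $x\in M$ and $z\in M'$, there is $x'$ with $q(x')=z$ and $d(x,x')\le a\,d(q(x),z)$.

The second notion comes from [2]. Between Banach spaces, the Lipschitz quotients are the Lipschitz functions that are globally metrically regular. The classical perturbation result reads as follows, see [7, Section 5E].

**Theorem 1** (Lyusternik–Graves). *Let $f:X\to Y$ be continuous and metrically regular at $\bar x$ for $f(\bar x)$ with constant $\kappa$. If $g-f$ is Lipschitz near $\bar x$ with constant $\mu<1/\kappa$, then $g$ is metrically regular at $\bar x$ for $g(\bar x)$ with any constant $\kappa'>\kappa/(1-\kappa\mu)$.*

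Dontchev and Veliov [8] gave a version with a moving reference point and explicit neighborhoods. With discretization in mind, they pointed out in [8, Section 4] that they had no theorem of this type in which $X$ and $Y$ are also replaced by subspaces. The obstacle they identified is that a restriction need not inherit metric regularity. This obstacle persists under very favorable assumptions.

**Example.** For $j\ge1$ let $k_j:\mathbb R\to\mathbb R$ be the tent function with slopes $\pm2$ supported on $[2^{-j},2^{-j+1}]$. Put $k=(k_1,k_2,\dots):\mathbb R\to\ell_2$, and on the Hilbert space $\mathbb R\oplus\ell_2$ let
$$f(t,u)=\big(t+\|u-k(t)\|,\ u-k(t)\big).$$
This is a bi-Lipschitz homeomorphism of the form identity plus compact. Consider its Galerkin approximation on $\mathbb R\oplus\mathbb R^N$. Where the second component of the approximation vanishes, the first equals $t+\sum_{j>N}k_j(t)$. This function has strict local maxima accumulating at $0$, and at the corresponding points the approximation is not open. Hence none of these Galerkin approximations is metrically regular at $0$ for $0$.

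What a consistent approximation does inherit is regularity at scales larger than its error.

**Definition 2.** Let $h>0$, $\kappa>0$ and $\eta\in[0,1)$. A function $g:X\to Y$ is *regular at resolution $h$* on a nonempty set $\Omega\subset X$, with constants $\kappa$ and $\eta$, if the following holds. For every $x\in\Omega$ and every $y$ with $\|y-g(x)\|=h$, there is a polygonal path of length at most $\kappa h$ from $x$ to a point $x'$ such that
$$\|g(x')-y\|\le\eta h,\qquad\text{and}\qquad \|g(\cdot)-g(x)\|\le2h\ \text{ along the path}.$$

This condition says nothing about small scales. For instance, $g$ may be constant on small balls. Our main results show that it nevertheless places a Lipschitz function within $60h$ of one that is metrically regular at all scales.

In Section 2 we prove this in arbitrary Banach spaces with the help of an auxiliary unknown. The regularity constant can be any $\kappa'>\kappa/(1-\eta)$, in analogy with Theorem 1. The central result is in Section 3, where the auxiliary unknown is eliminated for the spaces listed in Theorem 4. For those spaces this determines, up to absolute factors, the uniform distance from a Lipschitz function to the Lipschitz quotients. Section 4 contains the theorem on approximation by subspaces, applications to the Galerkin and Euler schemes, and some open questions. We treat Lipschitz functions, not the general set-valued mappings of [8].

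Earlier results on uniform regularity of discretizations rely on additional structure. This is smallness of the error at the level of derivatives in the Brezzi–Rappaz–Raviart theory [5] and its nonsmooth extension [4], and coercivity in optimal control [6]. In topology, approximation of mappings of finite-dimensional manifolds by open mappings was studied by Walsh [12], without Lipschitz bounds. Our auxiliary unknown plays a role similar to that of the bubble functions which stabilize linear finite element schemes [1]. To our knowledge, dimension-independent restoration of metric regularity has not been obtained before.

## 2 A theorem of Lyusternik–Graves type with an auxiliary unknown

**Theorem 2.** *Let $L>0$, $\kappa>0$, $\eta\in[0,1)$ and $\kappa'>\kappa/(1-\eta)$. There are $\varepsilon\in(0,1/2]$ and $L'$, depending only on these four numbers, with the following property. Let $g:X\to Y$ be $L$-Lipschitz and regular at resolution $h$ on $\Omega$ with constants $\kappa$ and $\eta$, and put $r=\varepsilon h/L$. Then there is an $L'$-Lipschitz function $f:X\times rB\to Y$ such that*
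$$\|f(x,v)-g(x)\|\le60h\quad\text{for all }(x,v),$$
*and*
$$d\big((x,v),f^{-1}(y)\big)\le\kappa'\|y-f(x,v)\|$$
*whenever $\Omega$ contains the ball with center $x$ and radius $\kappa'\|y-f(x,v)\|$.*

The idea is to surround $g(x)$ by a star-shaped body, chosen so that any of its boundary points can be brought into the interior by an arbitrarily small change of $x$. The auxiliary unknown parametrizes this body. Regularity is then verified by the usual descent argument (see [10]), which rests on the following result.

**Theorem 3** (Ekeland [9]). *Let $\Phi\ge0$ be a continuous function on a complete metric space $M$, let $x\in M$ and let $\sigma>0$. Then there is $\hat x$ such that $\Phi(\hat x)+\sigma d(x,\hat x)\le\Phi(x)$ and $\Phi(x')+\sigma d(x',\hat x)\ge\Phi(\hat x)$ for all $x'\in M$.*

For $w\in Y$, let $\mathcal C(w)$ be the class of $1$-Lipschitz functions $F:Y\to\mathbb R$ such that
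$$F(w+s'u)-F(w+su)\ge\tfrac12(s'-s)\quad\text{whenever }\|u\|=1\text{ and }s'\ge s\ge40.$$
This class is closed under addition of constants, finite-valued infima, maxima and convex combinations. It contains $\|\cdot-w'\|$ if $\|w'-w\|\le10$. Indeed, $s\mapsto\|w+su-w'\|$ is convex and increases by at least $20$ between $s=0$ and $s=40$.

The next lemma will be used again in Section 3.

**Lemma 1.** *Let $M$ be a complete metric space, $U\subset M$, and $Z:M\to B$ a Lipschitz quotient with constant $a$. Let $0<\gamma\le\mu\le1$, and let $g:M\to Y$ and $\psi:M\times Y\to\mathbb R$ satisfy:*

*(A1) $g$ and all the functions $\psi(\cdot,y)$ are $\mu$-Lipschitz;*

*(A2) $\psi(x,\cdot)\in\mathcal C(g(x))$ and $\big|\psi(x,y)-\|y-g(x)\|\big|\le10$ for all $x,y$;*

*(A3) if $x\in U$, $\|Z(x)\|=1$ and $\|y-g(x)\|\ge40$, then for every sufficiently small $\tau>0$ there is $x'$ with*
$$Z(x')=Z(x),\qquad d(x,x')\le\tau,\qquad\psi(x',y)\le\psi(x,y)-\gamma\tau.$$

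*Then there are a constant $c$, depending only on $a$, and a $c$-Lipschitz function $f:M\to Y$ with $\sup\|f-g\|\le60$, such that the following holds. If $\kappa'>0$ and*
$$\kappa'(\gamma-c\mu^2)>1+c\mu,\tag{1}$$
*then $d(x,f^{-1}(y))\le\kappa'\|y-f(x)\|$ whenever $U$ contains the ball with center $x$ and radius $\kappa'\|y-f(x)\|$.*

**Proof.** By (A2), for each unit vector $u$ there is a unique $R=R(x,u)\in[40,60]$ with $\psi(x,g(x)+Ru)=50$. By (A1) and (A2),
$$|R(x,u)-R(x',u')|\le4\mu\,d(x,x')+120\|u-u'\|.$$
Define $T_x(z)=g(x)+R(x,z/\|z\|)\,z$ for $z\ne0$, and $T_x(0)=g(x)$. The inverse of $T_x$ sends $g(x)+w$ to $w/R(x,w/\|w\|)$. Thus $T_x$ is a bi-Lipschitz homeomorphism of $Y$ with absolute constants. Moreover,
$$T_x(B)=\{y:\psi(x,y)\le50\},\qquad\|T_x(z)-T_{x'}(z)\|\le5\mu\,d(x,x')\quad\text{for }z\in B.\tag{2}$$
Put $f(x)=T_x(Z(x))$. This function has the required Lipschitz and uniform bounds.

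Fix $x\in U$ and a unit vector $e$. For small $\tau>0$ put $y_\tau=f(x)+\gamma\tau e$. We claim that there is $x'$ with
$$Z(x')=Z(x),\qquad d(x,x')\le\tau,\qquad y_\tau\in T_{x'}(B).$$
If $\|Z(x)\|<1$, then $f(x)$ is interior to $T_x(B)$ and we take $x'=x$. If $\|Z(x)\|=1$, we apply (A3) with $y=f(x)$, and obtain $\psi(x',y_\tau)\le\psi(x',f(x))+\gamma\tau\le50$.

Let $z=T_{x'}^{-1}(y_\tau)\in B$. By (2), $\|y_\tau-T_{x'}(Z(x'))\|\le6\mu\tau$. Since $Z$ is a Lipschitz quotient, there is $x''$ with $Z(x'')=z$ and $d(x',x'')\le c'\mu\tau$, where $c'$ depends only on $a$. Using (2) again, and taking $c\ge5c'$, we get
$$d(x,x'')\le(1+c\mu)\tau,\qquad\|f(x'')-y_\tau\|=\|T_{x''}(z)-T_{x'}(z)\|\le c\mu^2\tau.$$

Now let $y\ne f(x)$ and let $e$ point from $f(x)$ to $y$. For small $\tau$, condition (1) gives
$$\|y-f(x'')\|+d(x,x'')/\kappa'<\|y-f(x)\|.\tag{3}$$

Finally, let $x$ and $y$ be as in the conclusion. Apply Theorem 3 to $\Phi=\|y-f(\cdot)\|$ with $\sigma=1/\kappa'$. The point $\hat x$ is within $\kappa'\|y-f(x)\|$ of $x$, so it lies in $U$. Inequality (3) at $\hat x$ rules out $f(\hat x)\ne y$. □

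**Normalization.** Let $g$ be as in Theorem 2. Definition 2 forces $\kappa L\ge1-\eta$. Fix a number $c_0$ with $0<c_0<(1-\eta)/(\kappa L)$, so that $c_0<1$, and put $\nu=1-\eta-c_0\kappa L>0$. For $\varepsilon\in(0,1/2]$, replace $g$ by $x\mapsto h^{-1}g(\varepsilon hx/L)$ and rescale $\Omega$ accordingly.

The new $g$ is $\varepsilon$-Lipschitz and regular at resolution $1$ with constants $\kappa L/\varepsilon$ and $\eta$. On returning to the original variables, Lipschitz constants are multiplied by $L/\varepsilon$ and regularity constants by $\varepsilon/L$.

Put $\gamma_0=c_0\varepsilon$ and define the following variant of infimal convolution:
$$\varphi(x,y)=\inf_\pi\Big\{\|y-g(\operatorname{end}\pi)\|+\gamma_0\operatorname{length}\pi+2\big(\operatorname{diam}g(\pi)-4\big)^+\Big\}.\tag{4}$$
Here $\pi$ ranges over the polygonal paths starting at $x$, including the constant path. We call the expression in braces the cost of $\pi$.

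**Lemma 2.**

*(i) The infimum in (4) can be restricted to paths with $\operatorname{diam}g(\pi)\le8$, and $0\le\|y-g(x)\|-\varphi(x,y)\le4$.*

*(ii) The functions $\varphi(\cdot,y)$ are $3\varepsilon$-Lipschitz.*

*(iii) Let $x\in\Omega$, $\|y-g(x)\|\ge1$, $0<\gamma<\gamma_0$ and $0<\tau\le\nu/(2\varepsilon)$. Then there is $x'\in\mathbb B_\tau(x)$ with $\varphi(x',y)\le\varphi(x,y)-\gamma\tau$.*

**Proof.** The constant path costs $\|y-g(x)\|$. A path with $\operatorname{diam}g(\pi)=D$ costs at least $\|y-g(x)\|-D+2(D-4)^+$. This gives (i).

Adding an initial segment of length $\delta$ raises the cost by at most $(\gamma_0+2\varepsilon)\delta$. This gives (ii).

For (iii), apply Definition 2 to the point of the segment $[g(x),y]$ at distance $1$ from $g(x)$. The resulting path shows that $\varphi(x,y)\le\|y-g(x)\|-\nu$. Choose $\pi$ with cost less than $\varphi(x,y)+\min\{\nu/2,(\gamma_0-\gamma)\tau\}$. Then $\|g(\operatorname{end}\pi)-g(x)\|>\nu/2$, so $\pi$ is longer than $\nu/(2\varepsilon)$. Deleting its initial part of length $\tau$ lowers the cost by at least $\gamma_0\tau$. Take for $x'$ the initial point of the remaining path. □

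**Proof of Theorem 2.** Choose $c_1$ and $c_0$ with
$$\frac1{\kappa'L}<c_1<c_0<\frac{1-\eta}{\kappa L},$$
and normalize. Apply Lemma 1 with
$$M=X\times B,\quad U=\Omega\times B,\quad Z(x,v)=v,\quad\psi((x,v),y)=\varphi(x,y),\quad\mu=3\varepsilon,\quad\gamma=c_1\varepsilon.$$
Lemma 2 yields (A1)–(A3). For the normalized constant $\kappa'L/\varepsilon$, condition (1) reads $\kappa'L(c_1-9c\varepsilon)>1+3c\varepsilon$, which holds for small $\varepsilon$. Returning to the original variables proves the theorem with $L'=cL/\varepsilon$. □

## 3 Elimination of the auxiliary unknown

We now look for a metrically regular function on $X$ itself.

**Theorem 4.** *Suppose that one of the following holds:*

*(a) $X$ and $Y$ are separable Hilbert spaces, or both are finite-dimensional coordinate spaces with the maximum norm, and for some $\theta>0$*
$$\dim X\ge\max\{(1+\theta)\dim Y,\ \dim Y+2\},$$
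*which is regarded as true if $\dim X=\infty$;*

*(b) $X=Y$ is one of the spaces $\mathbf c_0$, $\ell_\infty$, $L^\infty(0,1)$;*

*(c) $\dim Y=m<\infty$, and $X$ is any Banach space with $\dim X\ge m+2$.*

*Then there is a constant $C$ with the property below. It depends only on $\theta$ in case (a), is absolute in case (b), and depends only on $m$ in case (c).*

*Let $g:X\to Y$ be $L$-Lipschitz and regular at resolution $h$ on $\Omega$ with constants $\kappa$ and $\eta$, and put $\kappa'=C\kappa/(1-\eta)$. Then there is a Lipschitz function $f:X\to Y$ such that $\sup\|f-g\|\le60h$, and*
$$d(x,f^{-1}(y))\le\kappa'\|y-f(x)\|$$
*whenever $\Omega$ contains the ball with center $x$ and radius $\kappa'\|y-f(x)\|+h/L$. The Lipschitz constant of $f$ is bounded in terms of $L,\kappa,\eta$ and the parameter on which $C$ depends.*

To use Lemma 1, we construct a Lipschitz quotient $Z:X\to B$ such that one can travel, within a fiber of $Z$, to a bounded distance from any point of $X$. The descent in Lemma 2 is then rerouted through these fibers. We need two preparatory lemmas.

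**Lemma 3.** *In each case of Theorem 4 there are an integer $k\ge1$, a number $a\ge1$, and Banach spaces $X_*,X_0,Y_*,Y_0$ such that:*

- *$X$ is isomorphic to $X_*\times X_0^{k+1}\times\mathbb R$ with distortion at most $a$;*
- *$Y\times Y_*$ is isomorphic to $Y_0^k$ with distortion at most $a$, where both products carry the maximum norm;*
- *there is a Lipschitz quotient $q$ with constant $a$ from $X_0$ onto the closed unit ball $B_0$ of $Y_0$.*

*The numbers $k$ and $a$ depend only on the parameter on which $C$ depends.*

**Proof.** Let $\zeta:\mathbb R\to[-1,1]$ be the $4$-periodic function with $\zeta(t)=t$ on $[-1,1]$ and $\zeta(t)=2-t$ on $[1,3]$. It is a Lipschitz quotient with constant $1$. Applied coordinatewise or pointwise, it gives a Lipschitz quotient with constant $1$ from each of the spaces $\ell_\infty^l$, $\mathbf c_0$, $\ell_\infty$, $L^\infty(0,1)$ onto its unit ball.

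In case (b), take $k=1$ and $X_0=Y_0=Y$. Each of the three spaces is isomorphic to the product of its square with $\mathbb R$.

In case (c), take $k=m$ and $X_0=Y_0=\mathbb R$. Auerbach bases and the Hahn–Banach theorem give the isomorphisms, with distortion depending only on $m$.

For Hilbert spaces we use the following claim. *Let $X_0$ be the space $L^2$ of a probability measure, and let $Y_0$ be a Hilbert space. Suppose that $X_0$ has a closed subspace $E$, isometric to $Y_0\oplus\mathbb R$, on which $\|e\|_1\ge2\rho\|e\|_2$ with $\rho>0$. Then there is a Lipschitz quotient from $X_0$ onto $B_0$ whose constant depends only on $\rho$.*

Pointwise application of $\zeta$ is a Lipschitz quotient with constant $1$ from $X_0$ onto $Q=\{z:|z|\le1\text{ a.e.}\}$. So it suffices to map $Q$ onto $B_0$. Let $A$ be the orthogonal projection onto $E$. The set $A(Q)$ is convex and weakly compact, and its support function on $E$ is $\|\cdot\|_1$. Hence it contains the ball of radius $2\rho$ in $E$.

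Write the elements of $E$ as $(y,s)\in Y_0\oplus\mathbb R$, and put $|(y,s)|_E=\|y\|+|s|$. For $z\in Q$ define
$$r=\max\{\rho,|Az|_E\},\qquad u=(y,s)=Az/r,\qquad q_0(z)=y.$$
The function $q_0:Q\to B_0$ is Lipschitz, with a constant depending only on $\rho$.

Let $y'\in B_0$ and $\sigma=\|y'-y\|>0$. Choose $s'$ with $|s'-s|\le\sigma$ such that $u'=(y',s')$ satisfies $|u'|_E\le1$, with equality if $|u|_E=1$. Put $\tau=\min\{1,4\sigma/\rho\}$. Since $r\le2$, the vector
$$\rho u'+\frac{1-\tau}{\tau}\,r(u'-u)$$
has norm at most $2\rho$, so it equals $Av$ for some $v\in Q$. The point $z'=(1-\tau)z+\tau v\in Q$ satisfies
$$Az'=\big((1-\tau)r+\tau\rho\big)u',\qquad\|z'-z\|_2\le8\sigma/\rho.$$
The scalar factor is at least $\rho$, and it equals $\rho$ if $|u|_E<1$. Thus $q_0(z')=y'$, which proves the claim.

In case (a) with $\dim X=\infty$, take $k=1$, $Y_0=Y$ and $X_0=L^2(0,1)$. By Khintchine's inequality, $E$ can be spanned by Rademacher functions.

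Now suppose that $\dim X<\infty$ in case (a), and put $m=\dim Y$. Choose $k$ and $\lambda>1$ with $\lambda(1+1/k)<1+\theta$. Let $Y_0$ and $X_0$ have dimensions $l=\lceil m/k\rceil$ and $N=\lceil\lambda(l+1)\rceil$. If $m$ exceeds a bound depending on $\theta$, then $(k+1)N+1\le\dim X$, which gives the isomorphisms. For maximum norms, $q$ is a coordinate projection followed by $\zeta$. For Euclidean norms we use Kashin's theorem [11]: the space $\mathbb R^N$, with the uniform probability on the coordinates, has a subspace of dimension $\lfloor N/\lambda\rfloor$ on which the $L^1$ and $L^2$ norms are equivalent with a constant depending only on $\lambda$. The claim then gives $q$. The finitely many remaining values of $m$ are covered by case (c). □

The second lemma interpolates between two points of a ball while retaining the Lipschitz quotient property. Plain convex combinations do not have this property in a Euclidean ball.

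**Lemma 4.** *Let $D$ be the closed unit ball of a Banach space. For $(z_1,z_2,s)\in D\times D\times[0,1]$ put*
$$w=(1-s)z_1+sz_2,\qquad\delta=\min\{s,\,1-s,\,\|z_2-z_1\|\},\qquad J(z_1,z_2,s)=(1-\delta)w.$$
*Then $J$ is a Lipschitz quotient onto $D$ with an absolute constant. The new point $(z_1',z_2',s')$ required in Definition 1 can be chosen so that either $s'\in\{0,1\}$, or $z_2'-z_1'$ is a scalar multiple of $z_2-z_1$.*

**Proof.** Clearly $J$ is Lipschitz. Let $z\in D$ and $\sigma=\|z-J(z_1,z_2,s)\|>0$.

Suppose first that $\delta\le\sigma$. Take $(z,z_2,0)$, $(z_1,z,1)$ or $(z,z,s)$, according as $\delta$ equals $s$, $1-s$ or $\|z_2-z_1\|$. The value of $J$ becomes $z$, and the displacement is at most $6\sigma$.

Suppose next that $\delta>\sigma$. Put
$$\delta'=\delta-\sigma,\qquad\tau=\frac{\sigma}{1-\delta'}\le2\sigma<1,\qquad v=\frac{z-(1-\delta)w}{\sigma}\in D.$$
Replace each $z_i$ by $(1-\tau)z_i+\tau v$. The displacement is at most $8\sigma$, and the new value $w'$ of $w$ satisfies $(1-\delta')w'=z$. The new value of $\delta$ lies in $[(1-\tau)\delta,\delta]\subset[\delta',\delta]$. It remains to lower it to $\delta'$ without changing $w'$. We keep the notation $z_1,z_2$ for the new points.

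If the minimum defining $\delta$ is $\|z_2-z_1\|$, contract both points towards $w'$ until their distance is $\delta'$. The displacement is at most $\sigma$.

If the minimum is $s$, replace $s$ by $\delta'$ and $z_1$ by
$$z_1+\frac{s-\delta'}{1-\delta'}(z_2-z_1).$$
This preserves $w'$, and the displacement is at most $5\sigma$. Since $\delta'\le s\le1/2$, the distance between the two points remains at least $s(1-s)/(1-\delta')\ge\delta'$. The case of $1-s$ is symmetric.

Each operation used for $\delta>\sigma$ multiplies $z_2-z_1$ by a scalar. □

**Proof of Theorem 4.** By Lemma 3, write the points of $X$ as $x=(x_*,x_0,\dots,x_k,t)$. We may use the sum norm, after scaling the isomorphism so that this norm lies between the original norm and $a$ times the original norm. This replaces $\kappa$ by $a\kappa$, and the conclusions transfer back to the original norm.

Normalize as in Section 2, with $c_0=(1-\eta)/(2\kappa L)$. Below, $O(\varepsilon)$ denotes a quantity bounded by $\varepsilon$ times a constant depending only on $a,k,\kappa L,\eta$. We take $\varepsilon$ small in terms of the same numbers.

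*Step 1. The function $Z$.* For an integer $j$ put $\iota(j)=d(j,2k\mathbb Z)\in\{0,\dots,k\}$. We call the hyperplane $\{t=j\}$ the *level* $j$, and we say that $x_*$ and $x_{\iota(j)}$ are *free* on that level. Let
$$Z_j(x)=\big(q(x_i)\big)_{0\le i\le k,\ i\ne\iota(j)}\in B_0^k,$$
with the indices in increasing order. The vectors $Z_j(x)$ and $Z_{j+1}(x)$ agree except possibly in one position. In that position their entries are $q(x_{\iota(j+1)})$ and $q(x_{\iota(j)})$, respectively. Define
$$Z(x)=J\big(Z_j(x),Z_{j+1}(x),t-j\big)\quad\text{for }t\in[j,j+1].$$
Then $Z=Z_j$ on level $j$, so $Z$ is well defined and Lipschitz.

It is also a Lipschitz quotient onto $B_0^k$, with a constant depending only on $a$ and $k$. To see this, take the new triple supplied by Lemma 4. If $s'\in\{0,1\}$, only one of its two vectors matters. Otherwise the two vectors still agree outside the exceptional position. In both cases they prescribe consistent values of the $q(x_i)$, and these can be attained because $q$ is a Lipschitz quotient.

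The definition of $J$ gives two further properties.

(Z1) On a level, $Z$ does not depend on the free coordinates.

(Z2) If $Z_j(x)=Z_{j+1}(x)$, then $Z$ is constant on the segment obtained by letting $t$ vary in $[j,j+1]$. This equality holds whenever $j<t<j+1$ and $\|Z(x)\|=1$.

The radial homeomorphism of $B_0^k$ onto the unit ball of $Y\times Y_*$, followed by the projection onto $B$, is a Lipschitz quotient with a constant depending only on $a$. It maps the open ball into the open ball. We shall apply Lemma 1 to its composition with $Z$, so it suffices to verify (A3) for $Z$ itself.

*Step 2. Routes.* Let $x$ lie on level $j$. A *step* from $x$ changes the coordinates that are free on level $j$ and then moves to a level $j'=j\pm1$. Its endpoint $p$ is required to satisfy $Z_j(p)=Z_{j'}(p)$, that is,
$$q(p_{\iota(j)})=q(x_{\iota(j')}).\tag{5}$$
Hence $Z(p)=Z(x)$. The length of the step is $\|p-x\|\ge1$. A *route* is a nonempty finite sequence of consecutive steps, and its length is the sum of their lengths.

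Every fiber of $q$ comes within $2a$ of every point of $X_0$. Therefore (5) can be satisfied with $p_{\iota(j)}$ within $2a$ of any prescribed point. In particular, there are steps of length at most $2a+1$ to both adjacent levels.

There is a constant $b\ge2a+1$, depending only on $a$ and $k$, such that for every $x$ on a level and every $w\in X$,
$$\text{some route from $x$ ends within $b$ of $w$ and has length at most } b(\|w-x\|+1).\tag{6}$$
Indeed, first use steps of length at most $2a+1$ to reach a level within $1$ of the last coordinate of $w$. Then make $2k$ steps upwards. In each of these, set the coordinate in $X_*$ equal to $w_*$, and put the other free coordinate within $2a$ of the corresponding coordinate of $w$. Every index $0,\dots,k$ is free at least once during these steps, and (6) follows.

*Step 3. A second envelope.* Put
$$s_0=\frac{16b}{c_0},\qquad s_*=b(s_0+1),\qquad\gamma_1=\frac{\gamma_0}{4b},\qquad\omega(s)=\gamma_1s+6\varepsilon(s-s_*)^+.$$
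The slopes of $\omega$ lie between $\gamma_1$ and $7\varepsilon$. The numbers $s_0$ and $s_*$ do not depend on $\varepsilon$. For $x$ on a level define
$$V(x,y)=\inf\big\{\varphi(p,y)+\omega(s):\ \text{a route of length $s$ leads from $x$ to $p$}\big\}.$$
We again call the minimized expression the cost.

By Lemma 2(ii), a single short step costs at most $\varphi(x,y)+10b\varepsilon$. A route of length $s$ costs at least $\varphi(x,y)-3\varepsilon s+\omega(s)$. Consequently,
$$\text{only routes of length at most $6s_*$ matter, and }\ |V(x,y)-\varphi(x,y)|=O(\varepsilon).\tag{7}$$

Next we show that
$$V(x,y)\le\varphi(x,y)\quad\text{if }x\in\Omega\text{ and }\|y-g(x)\|\ge1.\tag{8}$$
For small $\varepsilon$, Lemma 2(iii) gives $w\in\mathbb B_{s_0}(x)$ with
$$\varphi(w,y)\le\varphi(x,y)-\gamma_0s_0/2=\varphi(x,y)-8b\varepsilon.$$
The route in (6) has length at most $s_*$, and $\omega(s_*)\le5b\varepsilon$. Its cost is at most $\varphi(w,y)+3b\varepsilon+5b\varepsilon$, which proves (8).

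We now show that $V(\cdot,y)$ is $O(\varepsilon)$-Lipschitz on each level. Let $x$ and $x'$ lie on the same level and put $\delta=\|x-x'\|$. Then $\|Z(x)-Z(x')\|\le a\delta$. Given a route from $x$ of length at most $6s_*$, construct a route from $x'$ whose successive endpoints have the same levels and the same coordinates in $X_*$. At each step, the right side of (5) is an entry of $Z(x')$ in place of the corresponding entry of $Z(x)$. The new free coordinate can therefore be chosen within $a^2\delta$ of the old one. Corresponding endpoints are then within $(k+1)a^2\delta$ of each other. There are at most $6s_*$ steps, so the costs differ by $O(\varepsilon)\delta$.

Finally, let $x$ and $x'$ lie on adjacent levels and differ only in $t$. A step of length at most $2a+1$ leads from $x'$ to a point $x''$ on the level of $x$, with $\|x''-x\|\le2a$. Hence
$$V(x',y)\le V(x'',y)+7\varepsilon(2a+1)\le V(x,y)+O(\varepsilon).\tag{9}$$

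*Step 4. Interpolation between levels.* Let $x$ have last coordinate $j+s$, where $s\in[0,1]$. Let $V_0$ and $V_1$ be the values of $V(\cdot,y)$ at the points obtained by replacing this coordinate by $j$ and by $j+1$. Put
$$\psi(x,y)=\max\Big\{(1-s)V_0+sV_1,\ \min\{V_0+\gamma_1s,\ V_1+\gamma_1(1-s)\}\Big\}.\tag{10}$$
Then $\psi=V$ on the levels. If $|V_1-V_0|\ge\gamma_1$, the right side is affine in $s$ with slope $V_1-V_0$. Otherwise it is a concave tent with slopes $\pm\gamma_1$.

By Step 3, condition (A1) holds with some $\mu=O(\varepsilon)$, $\mu\ge\varepsilon$. By (7) and Lemma 2(i), the function $\psi(x,\cdot)$ is built from functions $\|\cdot-w'\|$ with $\|w'-g(x)\|\le8+O(\varepsilon)$, using only operations that preserve $\mathcal C(g(x))$. It differs from $\|\cdot-g(x)\|$ by at most $4+O(\varepsilon)$. Thus (A2) holds for small $\varepsilon$.

*Step 5. Descent within the fibers.* We verify (A3) with $\gamma=\gamma_1/2$ and $U=\{x:\mathbb B_2(x)\subset\Omega\}$. Let $x$ and $y$ be as in (A3).

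If $x$ lies strictly between two levels, then $Z$ is constant along the $t$-direction by (Z2). By the description of (10), $\psi$ decreases at rate at least $\gamma_1$ when $t$ moves in one of the two directions. This gives (A3).

Suppose that $x$ lies on level $j$. Take a minimizing sequence of routes for $V(x,y)$. Let $\lambda_n$ be the displacement of the free coordinates in the first step of the $n$th route.

If $\limsup\lambda_n>0$, let $0<\tau<\limsup\lambda_n$. Choose a route with $\lambda_n\ge\tau$ and cost at most $V(x,y)+\gamma_1\tau/2$. Obtain $x'$ by moving the free coordinates of $x$ a distance $\tau$ towards their values after the first step. By (Z1), $Z(x')=Z(x)$. The same successive endpoints form a route from $x'$ which is shorter by $\tau$. Hence $V(x',y)\le V(x,y)-\gamma_1\tau/2$.

If $\lambda_n\to0$, pass to a subsequence in which all first steps go to the same level $j'$. Their endpoints $p^n$ converge to the point $x^+$ obtained from $x$ by replacing $j$ by $j'$. By continuity, $Z_j(x)=Z_{j'}(x)$, so $Z$ is constant on the segment $[x,x^+]$.

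Deleting the first step lowers the cost of a route by at least $\gamma_1$. What remains is either a route from $p^n$, or just the point $p^n$ with cost $\varphi(p^n,y)$. For large $n$ the remaining cost is at least $V(p^n,y)$; in the second case this follows from (8). In the limit,
$$V(x^+,y)\le V(x,y)-\gamma_1.$$
By (10), $\psi(\cdot,y)$ decreases along $[x,x^+]$ at rate at least $\gamma_1$. This completes the verification of (A3).

We have $\gamma=c_0\varepsilon/(8b)$ and $\mu=O(\varepsilon)$. Hence, for small $\varepsilon$, condition (1) holds with the regularity constant $2/\gamma$. In the original variables this constant becomes $32b\kappa/(1-\eta)$, and the radius $2$ in the definition of $U$ becomes $2\varepsilon h/L\le h/L$. Lemma 1 completes the proof. □

Theorem 4 has a converse, so Definition 2 measures the distance to metric regularity. For $g:X\to Y$, let $\Delta(g)$ be the infimum of $\sup\|f-g\|$ over all Lipschitz quotients $f:X\to Y$. Let $h(g)$ be the infimum of those $h$ for which $g$ is regular at resolution $h$ on $X$, with $\eta=1/2$ and some $\kappa$. Both numbers may be infinite.

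We also recall two weaker notions of quotient. A *uniform quotient* [2] is a uniformly continuous function $g$ such that for every $\lambda>0$ there is $\sigma>0$ with $g(\mathbb B_\lambda(x))\supset\mathbb B_\sigma(g(x))$ for all $x$. A *coarse quotient* [13] has a finite modulus of continuity at every scale and admits a number $K$ with the following property: for every $\sigma>0$ there is $\lambda>0$ such that, for all $x$ and all $y\in\mathbb B_\sigma(g(x))$, some $x'\in\mathbb B_\lambda(x)$ satisfies $\|g(x')-y\|\le K$.

**Theorem 5.** *Let $X$ and $Y$ be as in Theorem 4. Every Lipschitz function $g:X\to Y$ satisfies*
$$\tfrac14h(g)\le\Delta(g)\le60\,h(g).$$
*If $X$ and $Y$ are Hilbert spaces as in case (a), in particular if $X=Y=\ell_2$, then $\Delta(g)<\infty$ for every coarse quotient $g$, and $\Delta(g)=0$ for every uniform quotient $g$.*

**Proof.** The upper bound is Theorem 4 with $\Omega=X$.

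For the lower bound, let $f$ be a Lipschitz quotient with constant $a$ and $\sup\|f-g\|\le h/4$. Given $x$ and $y$ with $\|y-g(x)\|=h$, divide the segment from $f(x)$ to $f(x)+y-g(x)$ into $n\ge2a^2$ equal parts. Lift the division points successively through $f$. The resulting polygonal path has length at most $ah$, and $\|f(\cdot)-f(x)\|\le3h/2$ along it. It therefore satisfies Definition 2 for $g$, with $\eta=1/2$.

For the remaining assertions, suppose that $\delta,\lambda,\sigma>0$ and $K\ge0$ have the following two properties:

- $\|g(x)-g(x')\|\le\delta$ whenever $\|x-x'\|\le\lambda$;
- if $\|y-g(x)\|\le K+\sigma$, there is $x'\in\mathbb B_\lambda(x)$ with $\|g(x')-y\|\le K$.

On a maximal $\lambda$-separated subset of $X$, the function $g$ is $(2\delta/\lambda)$-Lipschitz. By Kirszbraun's theorem [3, Chapter 1], this restriction extends to a function $g_1$ on $X$ with the same Lipschitz constant. Then $\sup\|g-g_1\|\le3\delta$.

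Put $h=2K+14\delta$ and let $\|e\|=h$. Follow the segment from $g(x)$ to $g(x)+e$ in increments of at most $\sigma$, using the second property at each division point. This gives a polygonal path of length at most $\lambda\lceil h/\sigma\rceil$. Along it, $\|g_1(\cdot)-g_1(x)\|\le h+K+7\delta\le2h$. At its end, $g_1$ is within $K+6\delta\le h/2$ of $g_1(x)+e$. Hence $\Delta(g)\le60h+3\delta$.

Such numbers exist for a coarse quotient. For a uniform quotient we can take $K=0$ and $\delta$ arbitrarily small. □

## 4 Approximation by subspaces and some open questions

We return to the problem raised in [8]. In the next theorem $g$ is a discretization of $f$, and $\delta$ is its consistency error. No stability assumption is made on $g$.

**Theorem 6.** *Let $\alpha,\beta,\kappa,L>0$, $p\ge1$ and $\kappa'>p\kappa$. There are positive constants $\delta_0,c,L',\alpha',\beta'$, depending only on these numbers, with the following property.*

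*Let $f:X\to Y$ be metrically regular at $\bar x$ for $0$ with constant $\kappa$ and neighborhoods $\mathbb B_\alpha(\bar x)$ and $\mathbb B_\beta(0)$. Let $\tilde X\subset X$ and $\{0\}\ne\tilde Y\subset Y$ be closed subspaces. Let $P$ be a linear projection of $X$ onto $\tilde X$ with $\|P\|\le p$ and $\|P\bar x-\bar x\|\le\alpha/4$. Let $g:\tilde X\to\tilde Y$ be $L$-Lipschitz, and suppose that for some $\delta\in(0,\delta_0]$*
$$\|g(Px)-f(x)\|\le\delta\quad\text{for all }x\in\mathbb B_\alpha(\bar x)\text{ such that }x\in\tilde X\text{ or }f(x)\in\tilde Y.\tag{11}$$

*Then there are a closed ball $D\subset\tilde Y$, centered at $0$ and of radius at most $c\delta$, and an $L'$-Lipschitz function $\tilde f:\tilde X\times D\to\tilde Y$ such that:*

*(i) $\|\tilde f(x,v)-g(x)\|\le c\delta$ for all $(x,v)$;*

*(ii) $\tilde f$ has a zero within $c\delta$ of $(P\bar x,0)$, at which it is metrically regular with constant $\kappa'$ and neighborhoods of radii $\alpha'$ and $\beta'$;*

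*(iii) every zero $(x,v)$ of $\tilde f$ with $x\in\mathbb B_\alpha(\bar x)$ satisfies $d(x,f^{-1}(0))\le c\delta$.*

*If $\tilde X$ and $\tilde Y$ satisfy one of the conditions of Theorem 4, the same holds with a function $\tilde f:\tilde X\to\tilde Y$, without the variable $v$. In that case $\kappa'$ is replaced by $C\kappa'$, and the constants also depend on the parameter on which $C$ depends.*

**Proof.** Choose a positive integer $M$ with $\kappa_1:=p\kappa(1+3/M)<\kappa'$. Then choose an integer $n$ so large that $\eta:=1/(nM)$ satisfies
$$\kappa_1<(1-\eta)\kappa',\qquad 1+L\kappa_1M\le nM.$$
Put $h=nM\delta$ and $r=\min\{\alpha/4,\beta/(4L)\}$. Throughout the proof, $\delta_0$ is taken small in terms of the data.

By (11), $\|g(P\bar x)\|\le\delta$. Let $x\in\tilde X\cap\mathbb B_r(P\bar x)$, and let $y\in\tilde Y$ satisfy $\|y-g(x)\|\le(M+1)\delta$. Then $\|y\|\le\beta$ and $\|y-f(x)\|\le(M+2)\delta$. Metric regularity gives $x'\in\mathbb B_\alpha(\bar x)$ with $f(x')=y$ and $\|x'-x\|\le\kappa(M+3)\delta$. By (11),
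$$\|Px'-x\|\le\kappa_1M\delta,\qquad\|g(Px')-y\|\le\delta.\tag{12}$$

Let $\Omega=\tilde X\cap\mathbb B_{r/2}(P\bar x)$, let $x\in\Omega$, and let $y\in\tilde Y$ satisfy $\|y-g(x)\|=h$. Apply (12) successively to the points $g(x)+(i/n)(y-g(x))$ for $i=1,\dots,n$. This produces a polygonal path in $\tilde X$ of length at most $\kappa_1h\le r/2$. The error at its end is at most $\delta=\eta h$. Along the path,
$$\|g(\cdot)-g(x)\|\le h+\delta+L\kappa_1M\delta\le2h.$$
Thus $g$ is regular at resolution $h$ on $\Omega$ with constants $\kappa_1$ and $\eta$.

Let $\tilde f$ be given by Theorem 2. Then (i) holds. Since $\|\tilde f(P\bar x,0)\|\le\delta+60h$, there is a zero within $2\kappa'(\delta+60h)\le r/8$ of $(P\bar x,0)$. Choose $\alpha',\beta'>0$ with
$$\alpha'+\kappa'(\beta'+L'\alpha')\le r/4.$$
For points within $\alpha'$ of that zero and for $\|y\|\le\beta'$, the ball required in Theorem 2 lies in $\Omega$. This proves (ii). At a zero as in (iii) we have $\|f(x)\|\le\delta+60h$, so (iii) follows from the metric regularity of $f$.

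For the last assertion, use Theorem 4 in place of Theorem 2, and require also that $h/L\le r/8$. □

We give two situations in which (11) holds.

**Galerkin schemes.** Let $X=Y$ and $f=I+K$, where $K$ is Lipschitz and maps bounded sets to relatively compact sets. Let $P_N$ be finite-rank projections of norm at most $p$ that converge pointwise to the identity. Take $\tilde X=\tilde Y=P_NX$ and $g=P_Nf$, and put
$$e_N=\sup_{x\in\mathbb B_\alpha(\bar x)}\|(I-P_N)K(x)\|.$$
By compactness, $e_N\to0$. For $x\in\mathbb B_\alpha(\bar x)\cap\tilde X$ we have $\|g(x)-f(x)\|\le e_N$. If instead $f(x)\in\tilde Y$, then $x-P_Nx=-(I-P_N)K(x)$, so $\|g(P_Nx)-f(x)\|\le p\operatorname{Lip}(f)\,e_N$.

Thus (11) holds with $\delta$ of order $e_N$. If $f$ is metrically regular at a solution, then for all large $N$ the Galerkin systems, corrected with an auxiliary unknown, are solvable and metrically regular uniformly in $N$. The example in Section 1 shows that a correction is needed in general.

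**Euler discretization of terminal constraints.** Consider the control system
$$\dot\xi=G_0(\xi)+G(\xi)u,\qquad\xi(0)=0,\qquad u\in L^2(0,1;\mathbb R^k),$$
where $\xi(t)\in\mathbb R^m$ and $G_0,G$ are bounded and Lipschitz. No differentiability is assumed. Fix a target $\xi^*$ and let $f(u)=\xi(1)-\xi^*$. Let $P_N$ be averaging over the intervals $I_i$ of the uniform mesh with step $1/N$. Let $g$ be the Euler approximation of $f$ on the piecewise constant controls.

When the scheme is driven by $P_Nu$, its local error on $I_i$ is bounded by a constant times
$$\Big(\int_{I_i}(1+|u|)\Big)^2\le\frac1N\int_{I_i}(1+|u|)^2.$$
The discrete Gronwall inequality gives $\|g(P_Nu)-f(u)\|=O(1/N)$ on bounded sets. It also shows that $g$ is Lipschitz on bounded sets, uniformly in $N$. Composing $g$ with the projection onto a large ball makes it globally Lipschitz without affecting (11).

Suppose that $f$ is metrically regular at $\bar u$ for $0$. For large $N$, case (c) of Theorem 4 applies. A correction of order $1/N$, with no additional unknowns, then makes the discrete terminal constraint feasible and metrically regular. The constant and the radii of the neighborhoods are independent of $N$.

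We conclude with three questions that the paper does not settle.

First, Theorem 4 does not cover finite-dimensional square systems, for which we use the auxiliary unknown. Can it be avoided there with constants independent of the dimension?

Second, our corrections do not restore uniqueness of solutions. A counterpart of Theorem 4 for strong metric regularity would approximate quasi-isometries by bi-Lipschitz homeomorphisms. In a Euclidean space of fixed dimension this is done in [14, Section 14]. We do not know whether dimension-independent bounds hold.

Third, Lemma 2 relies on paths along which the function is Lipschitz. It would be useful to know which generalized equations, with a set-valued part of closed graph, admit a single-valued correction as in Theorem 6.
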